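# Learning Latent-Variable PCFGs When the Pivot Features Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

The pivot algorithm of Cohen and Collins (2014) learns a latent-variable PCFG from feature functions that sometimes reveal the latent state. We ask whether it is enough that such functions exist. For two latent states, the answer changes within the range where they fail with inverse-polynomial probability. At one end, we give a polynomial-time algorithm that recovers the parameters without being given any features. At the other end, learning is as hard as learning parity with noise. With yes/no grammaticality judgments, the features can be found efficiently for any number of states.

## 1 Introduction

A latent-variable PCFG (L-PCFG) refines each treebank label with a hidden state (Matsuzaki et al., 2005). Cohen and Collins (2014) recover its parameters under a *pivot* assumption: every state has an inside feature and an outside feature that occur with no other state. The features are part of the input, and in their experiments are designed by hand. The assumption therefore combines a property of the grammar, that some trees give away the state, with knowledge of how to recognize those trees.

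We ask what can be learned from the property alone. There are too many trees to treat each as a candidate feature. The usual hardness argument does not apply either, because noisy parity has pivots on only one side. Let α and β be lower bounds on the probabilities that the inside and outside trees reveal a state. We prove two main results:

1) *An algorithm that needs no features* (sections 4 and 5). With two states, and α and β within a sufficiently small inverse polynomial of 1, the parameters can be learned in polynomial time. The algorithm uses linear algebra modulo 2 to learn which subtrees can replace one another.

2) *A hardness result for slightly weaker pivots* (section 6). There are two-state grammars of size O(d), with α, β ≥ 1 − d^{−Ω(1)}, whose treebanks are pseudorandom under a standard assumption on learning parity with noise (LPN). Hence, for any fixed α, β < 1 and any bound m ≥ 2 on the number of states, the existence of pivots does not make learning tractable.

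Section 7 shows that grammaticality judgments remove this obstacle, and that both halves of the pivot assumption are needed for them to do so.

## 2 Related Work

The spectral algorithm for L-PCFGs (Cohen et al., 2014) also starts from given features, and requires a singular value condition on them. Anchor methods for topic models and HMMs search an explicit vocabulary (Arora et al., 2012; Stratos et al., 2016).

The case α = β = 1 is a probabilistic counterpart of reversible automata and grammars (Angluin, 1982; Sakakibara, 1992). These can be identified in the limit, but a random sample may need exponential size to contain the required examples. Cryan et al. (2001) learn two-state Markov evolutionary trees in polynomial time. In that model siblings are independent given their parent, which excludes the parity rules that cause the difficulty here. Our use of spans follows the closure algorithm of Helmbold et al. (1992). The cosets in section 5 are a linear version of the common information of Gács and Körner (1973).

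Kearns et al. (1994) and Mossel and Roch (2006) encode noisy parity in automata and HMMs. Pivots on both sides require some noise patterns to be impossible, and such restrictions can make parity easy (Arora and Ge, 2011). Golowich et al. (2024) prove hardness for batches of weakly dependent noise with full support. We borrow their strategy of combining samples linearly and solving for the distribution of the combination. The new work in our reduction is to avoid the impossible patterns.

Mahajan et al. (2023) and Liu and Moitra (2025) learn HMM distributions from conditional queries. Section 7 asks only whether a probability is zero, and returns parameters. Its first step is the familiar search for prime residuals (Denis et al., 2004).

## 3 Background

### 3.1 L-PCFGs: Basic Definitions

An L-PCFG has non-terminals 𝒩, a vocabulary of n words, and at most m states per non-terminal. Its parameters are root probabilities π(a,h), binary rule probabilities t(a → b c, h₂, h₃ | a, h₁), and lexical probabilities q(a → x | a, h). A *full tree* records the states, and a *skeletal tree* omits them. The learner receives independent skeletal trees, whose distribution we call p.

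States that never occur are deleted. The size N of a tree is its number of non-terminal nodes. We assume that E[N²] ≤ L², and that the expected number γ_{a,h} of nodes in state (a,h) is at least γ, where 0 < γ ≤ 1. The bounds L and γ are known.

Estimates are *ε-accurate* if every parameter is correct to within ε, after permuting the states of each non-terminal. The allowed failure probability is δ. Unless stated otherwise, "polynomial" means polynomial in |𝒩|, n, m, L, 1/γ, 1/ε and 1/δ. Running times may also depend polynomially on the total size of the trees drawn.

### 3.2 Inside and Outside Trees

Cutting a skeletal tree at a node labeled a gives an inside tree u and an outside tree o. We write o[u] for their combination. With I and O denoting inside and outside probabilities,

$$p(o[u])=\sum_h O_{a,h}(o)\,I_{a,h}(u). \tag{1}$$

The term for h is the expected number of nodes with state (a,h), outside tree o and inside tree u. In particular, Σ_o O_{a,h}(o) = γ_{a,h}.

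We count every node once. Cohen and Collins define their random variables by selecting one node per tree. The two conventions agree when all trees have the same size, as they do in our hardness result.

## 4 The Learning Algorithm for Two States

### 4.1 The Pivot Assumption without Features

Define σ(u) = {h : I_{a,h}(u) > 0} and σ(o) = {h : O_{a,h}(o) > 0}. An inside or outside tree is a *pivot for h* if this set is {h}. Put

$$\alpha_{a,h}=\sum_{u:\,\sigma(u)=\{h\}} I_{a,h}(u),\qquad \beta_{a,h}=\frac1{\gamma_{a,h}}\sum_{o:\,\sigma(o)=\{h\}} O_{a,h}(o).$$

**Assumption 1 (Pivots Exist).** *For every state (a,h), we have α_{a,h} ≥ α and β_{a,h} ≥ β.*

Let τ and ρ map inside and outside pivots, respectively, to their states, and all other trees to a symbol ∗. A feature that occurs with only one state can occur only on pivots, so τ and ρ are the best possible feature functions. The learner is not given them.

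A full tree of positive probability is *clean* if the inside and outside trees at all of its nodes are pivots. By Markov's inequality,

$$P(\text{a tree is not clean})\le L(2-\alpha-\beta). \tag{2}$$

**Example.** Fix s ∈ 𝔽₂^d. Take one-state pre-terminals W₀ → 0 and W₁ → 1, and the rules

$$P_0(h)\to h,\qquad P_j(h)\to P_{j-1}(h+s_jx)\;W_x\quad(1\le j\le d), \tag{3}$$

where each x ∈ {0,1} has probability 1/2. We call a tree rooted at P_d a *block*. From state h, its yield z₀…z_d is uniform subject to z₀ + Σ s_j z_j = h. With root P_d(0), the grammar has α = β = 1. Yet for typical s, any d/3 positions of the yield are independent fair bits, so small fragments reveal nothing about s.

### 4.2 The Learning Algorithm

Figure 1 gives the algorithm. It first learns a test that accepts or rejects trees, and then sorts subtrees by the contexts in which the test accepts them.

> **Input:** Skeletal trees from an L-PCFG with m = 2, and a sample size M.
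>
> **Step 0:** Learn a test with the algorithm in figure 2, using ζ = (δ/(4M²L²))².
>
> **Step 1:** Draw two new samples U and V of M trees each. For every outside tree o in U and inside tree u in V with the same label, apply the test to o[u].
>
> **Step 2:** Assign two equally labeled nodes of V to the same state if and only if their inside trees received the same answers for all o.
>
> **Step 3:** Return the relative-frequency estimates from the annotated sample V.

*Figure 1: Learning without feature functions.*

**Theorem 1.** *There are polynomials M and Λ such that the following holds. If m = 2 and assumption 1 holds with α, β ≥ 1 − 1/Λ, then the algorithm in figure 1 uses polynomial time and polynomially many trees, and its output is ε-accurate with probability at least 1 − δ.*

*Proof:* Theorem 2 in section 5 gives two guarantees for the test. It rejects a new tree with probability at most ζ. If all the trees drawn are clean, it also rejects every o[u] in Step 1 whose two source nodes have different states. We bound the probabilities of four bad events by δ/4 each.

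(a) *Some combination of nodes with equal states is rejected.* For one tree from U and one from V, the expected number of such combinations is

$$\mathbf E\sum_{a,h}\gamma_{a,h}\sum_{o,u}O_{a,h}(o)I_{a,h}(u)\,\mathbf 1[o[u]\text{ rejected}]\le L\,\mathbf E\big[N\,\mathbf 1[T\text{ rejected}]\big]\le L^2\sqrt\zeta .$$

Here T is a new tree, N is its size, and the last step is Cauchy–Schwarz. Summing over M² pairs gives δ/4.

(b) *Some state is absent from U.* By Cauchy–Schwarz, a tree contains a given state with probability at least (γ/L)². So a polynomial M suffices.

(c) *Relative frequencies from the true states in V are not ε-accurate.* The count of any state, annotated rule or root state in one tree has variance at most L². By Chebyshev's inequality and a union bound, for a polynomial M all the empirical means are within εγ/4 of their expectations, except with probability δ/4. Since γ_{a,h} ≥ γ, all the estimates are then within ε.

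(d) *Some tree drawn is not clean.* The total number M′ of trees drawn is polynomial and does not depend on Λ. By Eq. 2, it suffices to take Λ = 8LM′/δ.

Outside these events, an inside tree from V is accepted at exactly those nodes of U that share its state. Different states give different sets of nodes, so Step 2 recovers the true states. □

## 5 The Substitution Test

### 5.1 Problem Setting

Throughout this section m = 2, and states are elements of 𝔽₂. We need a test with the following properties.

**Completeness.** A new tree is rejected with probability at most ζ, taken over both that tree and the training sample.

**Soundness.** Suppose that all training trees are clean. If o and u come from nodes of clean trees with the same label but different states, then o[u] is rejected.

### 5.2 Sum Rules and Copy Rules

For a skeletal binary rule r, let Γ_r be the set of state triples with which r occurs in clean trees.

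**Lemma 1.** *For each r there are constants θ_r, θ′_r ∈ 𝔽₂ such that one of the following holds throughout Γ_r:*

$$\text{(sum rule)}\quad h_1=h_2+h_3+\theta_r;$$
$$\text{(copy rule)}\quad h_1=h_2+\theta_r\ \text{ and }\ h_3=h_2+\theta'_r .$$

*Proof:* Consider a triple in a clean tree. If changing only h₁ gave a triple of positive probability, the inside tree at that node would not be a pivot. If changing only h₂ or only h₃ did so, the outside tree of that child would not be a pivot. So no two members of Γ_r are at Hamming distance 1.

If all members have the same parity, r is a sum rule. Otherwise two of them are at distance 3. Every other triple is adjacent to one of these two, so Γ_r has no further members and r is a copy rule. □

Fix one such description for each rule. Define a partial function val on inside trees as follows.

- A lexical rule has value h if it is a pivot for h, and value 0 if it is not a pivot.
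- A sum rule r over subtrees u₂, u₃ has value val(u₂) + val(u₃) + θ_r.
- A copy rule r has value val(u₂) + θ_r if val(u₃) = val(u₂) + θ′_r. Otherwise its value is undefined.

The value is also undefined if that of either child is. Let h_a be the state for which the empty outside tree with label a is a pivot, or 0 if there is none. A tree T with root a is *consistent* if val(T) = h_a. Every clean tree is consistent, and its values equal its states.

**Lemma 2.** *If o[u] and o[u′] are both consistent, then val(u) = val(u′).*

*Proof:* Otherwise, follow the path from the cut to the root. At a sum rule, the two trees continue to have different values. At a copy rule, one of them violates the constraint. If the path has no copy rule, the root values differ. □

It is therefore enough for soundness that the test accept only consistent trees. With sum rules alone, consistency would be a linear equation in the rule counts. The difficulty is that the learner does not know which rules are copy rules.

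We handle this by annotating every rule with the linear information shared by its two children. At a copy rule, this information determines the state. At any rule, it almost always takes one of two values, so the number of annotations stays small.

### 5.3 An Algorithm for the Test

The *kind* of a binary node is κ = (r, N₂, N₃), where r is its rule and N₂, N₃ are the sizes of its children's subtrees. We consider the K ≤ |𝒩|³B² kinds with N₂ + N₃ < B, for a size limit B.

The algorithm in figure 2 defines a set of *admitted* inside trees, and a vector φ(u) ∈ 𝔽₂^D for each of them. There is one basis vector e_{a→x} per lexical rule, and there are two basis vectors e_{κ,1}, e_{κ,2} per kind. Thus D ≤ |𝒩|n + 2K. A binary node is *eligible* if the subtrees u₂, u₃ of both children are admitted.

> **Input:** Skeletal trees, and integers B, M₁, M₂.
>
> **Step 1:** Admit each lexical rule, with φ(a → x) = e_{a→x}.
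>
> **Step 2:** For each kind κ, in order of increasing N₂ + N₃:
>
> - Draw M₁ new trees. Let S_κ be the span of the vectors (φ(u₂), φ(u₃), 1) over their eligible nodes of kind κ. Put Z_κ = {x : (x,0,0) ∈ S_κ}.
> - Draw M₂ new trees. List the first two distinct cosets φ(u₂) + Z_κ seen at their eligible nodes of kind κ, or fewer if fewer are seen.
> - Admit a tree u whose root has kind κ if the root is eligible, (φ(u₂), φ(u₃), 1) ∈ S_κ, and φ(u₂) lies in a listed coset. If this is coset i, set φ(u) = φ(u₂) + φ(u₃) + e_{κ,i}.
>
> **Step 3:** Draw M₁ new trees. For each label a, let S_a be the span of (φ(T), 1) over the admitted trees T among them with root a.
>
> **Output:** The test that accepts a tree T with root a if and only if T is admitted and (φ(T), 1) ∈ S_a.

*Figure 2: Learning the substitution test.*

Only the subspaces and cosets are stored. The test is evaluated bottom-up by Gaussian elimination.

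**Theorem 2.** *For suitable B, M₁ and M₂, polynomial in |𝒩|, n, L and 1/ζ, the algorithm in figure 2 returns a sound and complete test.*

*Proof of soundness:* Assume that all training trees are clean. We construct w ∈ 𝔽₂^D such that every admitted u has a value, and val(u) = ⟨w, φ(u)⟩.

Set each lexical coordinate to the value of its rule, and then proceed through the kinds in order. The vectors φ(u₂), φ(u₃) at kind κ involve only coordinates that have already been set. If κ has a sum rule r, put w_{κ,1} = w_{κ,2} = θ_r.

If κ has a copy rule r, then (w, w, θ′_r) is orthogonal to the generators of S_κ, since they come from clean trees. It is therefore orthogonal to all of S_κ. This has two consequences. Every admitted tree of kind κ satisfies the copy constraint. Also w is orthogonal to Z_κ, so it takes a constant value v_i on listed coset i. For an admitted tree using that coset,

$$\operatorname{val}(u)=\operatorname{val}(u_2)+\operatorname{val}(u_3)+(v_i+\theta_r+\theta'_r).$$

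Take the term in parentheses as w_{κ,i}. This completes the construction.

Finally, (w, h_a) is orthogonal to S_a, so every accepted tree is consistent. Lemma 2 gives soundness.

*Proof of completeness:* We use the following fact. If M₁ + 1 sets of vectors lie in a space of dimension D′, then at most D′ of the sets contain a vector outside the span of all the others. For independent, identically distributed sets, the last one therefore does so with probability at most D′/(M₁+1).

Fix a kind κ with rule a → b c, and condition on the earlier stages. Given S_κ, let χ be the probability that a new tree has an eligible node of kind κ whose vector is outside S_κ. Then E[χ] ≤ (2D+1)/M₁. By Cauchy–Schwarz, the expected number of such nodes in a tree is at most L√χ.

For subtrees u₂, u₃ of the prescribed sizes, the expected number of nodes of kind κ with these subtrees and with left child in state h is

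$$I_{b,h}(u_2)\cdot\sum_{h_1,h_3}\gamma_{a,h_1}\,t(a\to b\,c,h,h_3\mid a,h_1)\,I_{c,h_3}(u_3).$$

This is a product of a function of u₂ and a function of u₃. Eligibility also restricts the two subtrees separately. So, under the normalized counting measure on eligible nodes with left state h, the vectors X = φ(u₂) and Y = φ(u₃) are independent.

Call the most probable coset of Z_κ for X the *main coset* of h, breaking ties arbitrarily. For every y, the set {x : (x,y,1) ∈ S_κ} is empty or a coset of Z_κ. Independence then gives

$$P\big(X\text{ is in the main coset of }h\big)\ \ge\ P\big((X,Y,1)\in S_\kappa\big).$$

Call an eligible node of kind κ *stray* if X is outside the main coset of its left state. Multiplying by the expected node counts and summing over h, a tree has at most L√χ stray nodes in expectation.

Now suppose that a new tree has an eligible node of kind κ that is not admitted. One of three things must have happened:

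- The node's vector is outside S_κ. This has probability at most χ.
- The new tree, or one of the M₂ trees, has a stray node. This has probability at most (M₂+1)L√χ.
- For some h, the new tree is the only one of these M₂+1 trees with an eligible node of kind κ and left state h. By symmetry, this has probability at most 2/(M₂+1).

Indeed, without the last two events only main cosets are seen, and the required one is listed.

A rejected tree has more than B nodes, or has an eligible node that is not admitted, or fails the check in Step 3. For that check, apply the fact above in the direct sum of the spaces for the different labels. The rejection probability is thus at most

$$\frac LB+K\left((M_2+2)L\sqrt{\frac{2D+1}{M_1}}+\frac2{M_2+1}\right)+\frac{|\mathcal N|(D+1)}{M_1}.$$

Take B = ⌈3L/ζ⌉ and M₂ = ⌈6K/ζ⌉. A polynomial M₁ makes the remaining terms sum to at most ζ/3. □

## 6 Hardness with Almost Perfect Pivots

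### 6.1 Problem Setting

An LPN sample with secret s ∈ 𝔽₂^d is a vector (⟨s,x⟩ + e, x), where x is uniform and e is an independent Bernoulli(η) bit.

**Assumption 2 (Low-Noise LPN).** *For some constant 0 < ξ < 1, with η = d^{−ξ} and s uniform, no polynomial-time algorithm distinguishes independent LPN samples from uniform vectors with non-negligible advantage.*

The noise rate d^{−1/2} is the one used by Alekhnovich (2003). Any constant ξ is enough here. In this section, "polynomial" means polynomial in d.

**Theorem 3.** *There are two-state L-PCFGs G_s, indexed by s ∈ 𝔽₂^d, with O(d) rules, two words, L = O(d log d), γ ≥ 1/d and*

$$\alpha,\beta\ \ge\ 1-O(d^{-\xi/6}),$$

*for which the following hold under assumption 2, when s is uniform.*

1. *Samples from G_s are computationally indistinguishable from samples from a fixed distribution that does not depend on s.*
2. *No polynomial-time learner outputs, with probability at least 1/2, an L-PCFG within total variation distance 1/2 of G_s. The output may have any number of states.*

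### 6.2 The Grammar

Let k = 3ℓ + 4 ≤ d^{ξ/18}, and put λ = 34kη^{1/3}. We take d large enough that kλ ≤ 1/4 and kη ≤ 1/2.

The grammar G_s has the block rules of Eq. 3, and further non-terminals C₁, …, C_{k−1}. We write C_k for P_d. The root is C₁(0), and for i < k the rules are:

| Rule | Probability |
|---|---|
| C_i(0) → P_d(0) C_{i+1}(0) | 1 − λ |
| C_i(0) → P_d(1) C_{i+1}(1) | λ |
| C_i(1) → P_d(0) C_{i+1}(1) | 1 − 2λ |
| C_i(1) → P_d(1) C_{i+1}(0) | λ |
| C_i(1) → P_d(1) C_{i+1}(1) | λ |

Without the last line these would be sum rules, and the pivots would be perfect.

A skeletal tree amounts to k block yields in 𝔽₂^{d+1}. Let ν ∈ 𝔽₂^k list the states at the block roots, let μ be its distribution, and write |ν| for Hamming weight.

**Lemma 3.** *The support of μ is Ω = {ν : |ν| ≠ 1}. If r, ν ∈ Ω are at Hamming distance j, then μ(r) ≤ 2(2/λ)^j μ(ν).*

*Proof:* Follow the states of C₁, …, C_k, and append a final state 0. A block in state 0 leaves the state unchanged. A block in state 1 moves it along one of the edges 0→1, 1→0, 1→1. Hence the state sequences producing ν correspond to walks of length |ν| from 0 to 0 along these edges.

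The number of walks is f(|ν|), where f(0), f(1), … is the Fibonacci sequence 1, 0, 1, 1, 2, 3, …. Each sequence has probability λ^{|ν|−ν_k} times a factor between (1−2λ)^k ≥ 1/2 and 1. Both claims follow, since f(i) ≤ 2^{|i−i′|} f(i′) whenever i, i′ ≠ 1. □

**Lemma 4.** *G_s satisfies assumption 1 with α = β = 1 − 4k²λ, and every state has expected count at least λ/2.*

*Proof:* Call the C_i nodes and the block roots *upper* nodes. Suppose that the inside tree of an upper node contains no block in state 1. Then it is a pivot for 0, by the description in lemma 3. If it contains exactly one such block, it is a pivot for 1. The same two statements hold for outside trees.

Let R be the number of uses of the three rules with probability λ. If R = 0, every upper node has state 0 and has pivots on both sides. This has probability at least 1 − kλ, which gives the bounds for state 0.

An upper node in state 1 requires R ≥ 1. If R = 1, such a node has exactly one block in state 1 on each side, so it has both pivots. Every upper position except the root has state 1 with probability at least λ/2, while P(R ≥ 2) ≤ 2k²λ². Given state 1 at that position, the probability of a missing pivot is therefore at most 4k²λ. The root never has state 1.

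At a node P_j within a block, the inside tree is always a pivot. The outside tree is a pivot whenever that of the block root is. If s_{j+1} = … = s_d = 0, the node has the same state as the block root. Otherwise its state is a fair bit independent of the upper nodes. The bounds hold in both cases, and they are immediate for W₀ and W₁. □

### 6.3 The Reduction

Independent noise bits often have weight exactly 1, which μ forbids. We avoid this by a change of basis that depends on a starting point r.

**Lemma 5.** *For each r ∈ Ω there is an efficiently computable invertible k × k matrix A_r over 𝔽₂, with columns of weight at most 3, such that r + A_r e ∈ Ω whenever |e| ≤ ℓ.*

*Proof:* If |r| ≥ ℓ + 2, take the identity.

Otherwise choose g of weight 3 whose support is disjoint from that of r. Exactly one of r and r + g has odd weight. Call it v. Then 3 ≤ |v| ≤ ℓ + 4, so v has at least 2ℓ zeros. Reorder the coordinates so that v begins with 1 0^ℓ 1 0^ℓ.

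As columns, take g and the k − 1 indicator vectors of adjacent pairs of coordinates. The pairs span the vectors of even weight, so this is a basis.

If r + A_r e has odd weight and |e| ≤ ℓ, it equals v plus at most ℓ adjacent pairs. The prefix sums of v modulo 2 begin with ℓ + 1 ones followed by ℓ + 1 zeros. Adding an adjacent pair changes exactly one prefix sum. So some prefix sum 1 is still followed by a later prefix sum 0, which is impossible for a vector of weight 1. □

Let e consist of k independent Bernoulli(η) bits. By lemma 5,

$$H(r,\nu)=P\big(r+A_re=\nu\ \big|\ |e|\le\ell\big)$$

defines a stochastic matrix on Ω. We now choose the distribution of r so that the result has distribution exactly μ.

**Lemma 6.** *There is a distribution ω on Ω with ωH = μ.*

*Proof:* Write H = p₀I + H′, where I is the identity matrix, H′ is the off-diagonal part, and p₀ = P(e = 0 | |e| ≤ ℓ) ≥ 1/2.

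If r and ν are at distance j, the unique e with r + A_r e = ν has weight at least j/3. Hence H(r,ν) ≤ 2η^{j/3}. At most k^j points are at distance j from ν, so lemma 3 gives

$$(\mu H')(\nu)\le 4\mu(\nu)\sum_{j\ge1}\Big(\frac{2k\eta^{1/3}}{\lambda}\Big)^j=4\mu(\nu)\sum_{j\ge1}17^{-j}=\frac{\mu(\nu)}4 .$$

It follows that 0 ≤ μ(H′/p₀)^j ≤ 2^{−j}μ in every coordinate. The series

$$\omega=\frac1{p_0}\sum_{j\ge0}\mu\,(-H'/p_0)^j$$

therefore converges and is non-negative. It satisfies ωH = μ by telescoping. Since H is stochastic, ω has total mass 1. □

*Proof of theorem 3:* Take k = Θ(log d). The grammar has O(d) rules, and every tree has 2k(d+1) − 1 nodes. Lemma 4 gives the claims about γ, α and β, because 4k²λ = 136k³η^{1/3} ≤ 136d^{−ξ/6}. The distribution ω can be computed and sampled, with error at most 2^{−d}, in time polynomial in d and 2^k.

Given input vectors y¹, …, y^k ∈ 𝔽₂^{d+1}, draw r from ω. Output the tree whose block yields are

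$$z^i=\sum_j (A_r)_{ij}\,y^j+r_i\,(1,0,\dots,0).$$

If the inputs are uniform, so are the yields.

Suppose instead that the inputs are LPN samples with noise vector e. Then the block states are ν = r + A_r e. Since A_r is invertible, the last d coordinates of all the yields are jointly uniform and independent of (r,e). The first coordinates are then determined by ν. So, given ν, the yields are distributed as in Eq. 3.

Conditioned on |e| ≤ ℓ, the vector ν has distribution μ by lemma 6. The output is thus within total variation distance

$$P(|e|>\ell)+2^{-d}\le(k\eta)^{\ell+1}+2^{-d}=d^{-\Omega(k)}$$

of G_s. This is negligible, which proves part 1. The fixed distribution is that of trees with uniform yields.

For part 2, run the learner, and reject if it does not return an L-PCFG p̂ within its time bound. Otherwise draw a new tree T, and accept if p̂(T) ≥ k·2^{−k(d+1)}. For uniform yields, the acceptance probability is at most 1/k by Markov's inequality.

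Under G_s, the 2^{kd} trees with ν = 0 have total probability 1 − o(1). The rejected trees among them have p̂-mass at most k·2^{−k}. If the learner succeeds, their true mass is therefore at most 1/2 + o(1). The overall acceptance probability is then at least 1/4 − o(1), contradicting part 1. □

**Remark: Stronger lower bounds.** Suppose that distinguishing LPN with constant advantage takes time 2^{d^{ξ′}}, for a constant ξ′ > 0. Take k of order d^{min(ξ/18, ξ′/2)}. The trees still have polynomial size, and the same proof excludes learners running in time 2^k.

## 7 Extension to Grammaticality Judgments

Suppose that the learner may also ask whether a skeletal tree has positive probability. The grammars of section 6 then become easy to learn.

**Theorem 4.** *Under assumption 1, for any m, ε-accurate estimates can be found with probability at least 1 − δ from trees and grammaticality judgments. The cost is polynomial in the parameters of section 3.1 and in 1/α and 1/β. The functions τ and ρ are recovered exactly, up to renaming states, and the number of judgments does not depend on ε.*

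*Proof:* **Step 1: Finding pivots.** By Cauchy–Schwarz, a tree contains an inside pivot for a given state with probability at least (αγ/L)². The corresponding bound for an outside pivot is (βγ/L)². So a polynomial sample contains both for every state, with probability at least 1 − δ/2.

For each label, ask about all combinations o[u] from this sample. Let J(u) be the set of sampled o for which o[u] is grammatical. By Eq. 1, o ∈ J(u) exactly when σ(o) meets σ(u). Every state has a sampled outside pivot, so

$$J(u)\subseteq J(u')\iff\sigma(u)\subseteq\sigma(u').$$

The sets σ(u) are non-empty and include every singleton. The minimal sets J(u) therefore identify one inside pivot u_{a,h} per state. The symmetric procedure finds outside pivots o_{a,h}. The two lists are matched by asking which pairs combine grammatically.

**Step 2: Finding the features.** A binary parameter is positive if and only if the tree

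$$o_{a,h_1}\big[a(u_{b,h_2},u_{c,h_3})\big]$$

is grammatical. Similarly, o_{a,h}[a → x] tests a lexical parameter, and u_{a,h} alone tests a root parameter. This determines which parameters are zero. A Boolean inside–outside computation then gives σ, τ and ρ for any tree.

**Step 3: Estimation.** Let X(a,h) be the expected number of nodes labeled a with ρ = h. Let Y(a,h) be the expected number that also have τ = h. The inside tree depends on the outside tree only through the state, so α_{a,h} = Y(a,h)/X(a,h), and

$$t(a\to b\,c,h_2,h_3\mid a,h_1)=\frac{\mathbf E\,\#\{a\to b\,c:\ \rho=h_1,\ \text{the children have }\tau=h_2,h_3\}}{X(a,h_1)\,\alpha_{b,h_2}\,\alpha_{c,h_3}},$$

$$q(a\to x\mid a,h)=\frac{\mathbf E\,\#\{a\to x:\ \rho=h\}}{X(a,h)},\qquad \pi(a,h)=\frac{P(\text{root }a,\ \tau=h)}{\alpha_{a,h}}.$$

Each count has variance at most L², and X and Y lie between αβγ and L. Chebyshev's inequality shows that empirical means from a new polynomial sample give ε-accurate values, with probability at least 1 − δ/2. □

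**Remark: Both sides are needed.** Take the rules in Eq. 3 and give the root state 1 with probability η. Every inside tree is a pivot. Alternatively, fix the root state at 0 and let P₀ emit the wrong bit with probability η. Now every outside tree is a pivot. Both grammars generate LPN samples. Every yield is possible, so judgments carry no information about s. Under assumption 2, theorem 4 therefore fails with perfect pivots on either side alone.

## 8 Conclusion

Under low-noise LPN, the feature functions given to the pivot algorithm cannot in general be learned from a treebank. This holds even with two states and pivots that almost never fail. With two states the features can be dispensed with once failures are rarer than a suitable inverse polynomial, and with grammaticality judgments they can be found for any number of states. The exponents in theorems 1 and 3 do not match, and we have not treated perfect pivots with more than two states in the absence of judgments.

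## References

M. Alekhnovich. 2003. More on average case vs approximation complexity. In *Proceedings of FOCS*.

D. Angluin. 1982. Inference of reversible languages. *Journal of the ACM*, 29(3).

S. Arora and R. Ge. 2011. New algorithms for learning in presence of errors. In *Proceedings of ICALP*.

S. Arora, R. Ge, and A. Moitra. 2012. Learning topic models – going beyond SVD. In *Proceedings of FOCS*.

S. B. Cohen and M. Collins. 2014. A provably correct learning algorithm for latent-variable PCFGs. In *Proceedings of ACL*.

S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. 2014. Spectral learning of latent-variable PCFGs: Algorithms and sample complexity. *Journal of Machine Learning Research*, 15.

M. Cryan, L. A. Goldberg, and P. W. Goldberg. 2001. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM Journal on Computing*, 31(2).

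F. Denis, A. Lemay, and A. Terlutte. 2004. Learning regular languages using RFSAs. *Theoretical Computer Science*, 313(2).

P. Gács and J. Körner. 1973. Common information is far less than mutual information. *Problems of Control and Information Theory*, 2.

N. Golowich, A. Moitra, and D. Rohatgi. 2024. On learning parities with dependent noise. arXiv:2404.11325.

D. Helmbold, R. Sloan, and M. K. Warmuth. 1992. Learning integer lattices. *SIAM Journal on Computing*, 21(2).

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. 1994. On the learnability of discrete distributions. In *Proceedings of STOC*.

A. Liu and A. Moitra. 2025. Model stealing for any low-rank language model. In *Proceedings of STOC*.

G. Mahajan, S. Kakade, A. Krishnamurthy, and C. Zhang. 2023. Learning hidden Markov models using conditional samples. In *Proceedings of COLT*.

T. Matsuzaki, Y. Miyao, and J. Tsujii. 2005. Probabilistic CFG with latent annotations. In *Proceedings of ACL*.

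E. Mossel and S. Roch. 2006. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16(2).

Y. Sakakibara. 1992. Efficient learning of context-free grammars from positive structural examples. *Information and Computation*, 97(1).

K. Stratos, M. Collins, and D. Hsu. 2016. Unsupervised part-of-speech tagging with anchor hidden Markov models. *Transactions of the ACL*, 4.
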